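\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\myneg}{\overline}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Res}{\textbf{Res}}
\newcommand{\ResS}{\textbf{ResS}}
\newcommand{\ResSV}{\textbf{ResSV}}
\newcommand{\PHP}{\mathit{PHP}}
\newcommand{\SPHP}{\mathit{SPHP}}
\newcommand{\MaxSAT}{\mathit{MaxSAT}}

\title{A Short Proof of the Hierarchy of\\ (Partial Weighted) MaxSAT Proof Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Larrosa and Rollon showed that MaxSAT resolution gains exponential power from the split rule, and again from the virtual rule. They also showed that on hard formulas, when the goal is an empty clause of weight one, the resulting system is polynomially equivalent to circular resolution. We give a short proof of these results from the definitions, including the exponential lower bound on which the separations rest. Both separations come from one derivation, which turns $m$ empty clauses into $m+1$, and one lower bound. The equivalence comes from an explicit flow: soft steps carry their own weight, and the flow of hard steps is halved from each one to the next.
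\end{abstract}

\section{Introduction}

\textit{Proof complexity} compares systems of inference by the length of the proofs they need. For \textit{MaxSAT}, the basic system is MaxSAT resolution, \Res{} \cite{LH,BLM}. Larrosa and Rollon \cite{LR} extended it with the \textit{split} rule, obtaining \ResS, and then with the \textit{virtual} rule, which introduces negative weights, obtaining \ResSV. Their main result has three parts.

\begin{enumerate}
\item \ResS{} is exponentially stronger than \Res{} on weighted formulas, although the two are equivalent for refuting hard formulas (Theorem~\ref{th-split} and Property~\ref{pr-hard}).
\item \ResSV{} is exponentially stronger than \ResS. This holds on soft formulas, and on hard formulas when the goal is an empty clause of weight one (Theorem~\ref{th-virtual}).
\item On hard formulas, and with that same goal, \ResSV{} is polynomially equivalent to the circular proofs of Atserias and Lauria \cite{AL} (Theorems~\ref{th-c2r} and~\ref{th-r2c}).
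\end{enumerate}

This paper proves all three parts, with the same rules and the same separating formulas, by simpler means. There are three ingredients.

The first is a derivation in which the pigeon hole clauses turn $m$ empty clauses into $m+1$. It gives every upper bound: the $m$ empty clauses are either present in the formula or borrowed with a single virtual step.

The second is a version of Haken's lower bound \cite{Haken} that applies directly to MaxSAT steps. Its proof inspects the earliest clause with a suitable property. It gives every lower bound, and it is short enough to include in full.

The third is a formula for the flow that certifies a circular proof. Infinite weights are the delicate point of the equivalence, and \cite{LR} removes them by rewriting the proof backwards, rule by rule, before building the circular proof in a second induction. Here the steps stay as they are and we check one balance per clause.

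Section~\ref{sec-back} fixes notation and Section~\ref{sec-php} defines the formulas. Section~\ref{sec-systems} proves the separations and Section~\ref{sec-circ} the equivalence. Section~\ref{sec-related} identifies the ideas taken from earlier work, and Section~\ref{sec-concl} concludes.

\section{Background}\label{sec-back}

\subsection{MaxSAT Problem}

A \textit{clause} is a set of literals, read as a disjunction, and $\Box$ is the empty clause. Tautologies are dropped whenever they arise. For $B=l_1\lor\dots\lor l_p$, the expression $C\lor\myneg B$ stands for the clauses
\[
C\lor l_1\lor\dots\lor l_{i-1}\lor\myneg{l_i}\qquad(1\le i\le p),
\]
and $\myneg B$ is the case $C=\Box$.

A \textit{formula} $\F$ is a multiset of weighted clauses $(C,w)$, where $w$ is an integer or $\infty$, and $\infty+w=\infty$. Clauses of weight zero are dropped, and input formulas have positive weights. A clause is \textit{hard} if $w=\infty$ and \textit{soft} otherwise. A formula is hard if all its clauses are. The \textit{cost} of an assignment is the total weight of the clauses it falsifies, and $\MaxSAT(\F)$ is the least cost.

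\subsection{MaxSAT Proof Systems}

Each rule replaces its antecedents, on the left, by its consequents, on the right.
\[
\begin{array}{lrcl}
\texttt{merge} & (C,v),\ (C,w) &\to& (C,v+w)\\
\texttt{unmerge} & (C,v+w) &\to& (C,v),\ (C,w)\\
\texttt{resolution} & (x\lor A,w),\ (\myneg x\lor B,w) &\to& (A\lor B,w),\ (x\lor A\lor\myneg B,w),\ (\myneg x\lor B\lor\myneg A,w)\\
\texttt{split} & (A,w) &\to& (A\lor x,w),\ (A\lor\myneg x,w)\\
\texttt{virtual} & &\to& (A,w),\ (A,-w)
\end{array}
\]
The variable $x$ does not occur in $A$ or $B$. Unmerge, resolution and split involve positive weights only, and virtual involves finite weights only. A resolution or split step is \textit{hard} if $w=\infty$ and \textit{soft} otherwise. A hard resolution also leaves its antecedents in the formula. A resolution is \textit{symmetric} if $A=B$, and then its only consequent is $(A,w)$. Every rule preserves the cost of every assignment.

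System \Res{} has the first three rules, \ResS{} the first four, and \ResSV{} all five. A \textit{proof} $\F\vdash\G$ is a sequence of steps from $\F$ to a formula that contains $\G$ and has only positive weights. Its \textit{length} is the number of steps. A \textit{refutation} is a proof $\F\vdash(\Box,\MaxSAT(\F))$. One system \textit{p-simulates} another if refutations in the second can be turned into refutations in the first in polynomial time. It is \textit{stronger} if, in addition, the converse fails.

\begin{property}\label{pr-split}
At most $|B|$ splits turn $(C,w)$ into $(C\lor B,w)$ and $(C\lor\myneg B,w)$. Over $n$ variables, the antecedents of a resolution can be turned into its consequents by at most $n$ splits and symmetric resolutions in total.
\end{property}

\begin{proof}
Split on the variables of $l_1,\dots,l_p$ in order, each time continuing with the consequent that contains $l_i$. A variable already in $C$ needs no step. We call this \textit{splitting $C$ along $B$}.

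For a resolution, split $x\lor A$ along $B$ and $\myneg x\lor B$ along $A$. Then resolve $x\lor A\lor B$ with $\myneg x\lor A\lor B$, unless they are tautologies. Each variable other than $x$ causes at most one split.
\end{proof}

\section{Pigeon Hole Problems}\label{sec-php}

There are $m+1$ pigeons and $m\ge2$ holes, and variable $x_{ij}$ says that pigeon $i$ is in hole $j$. The unsatisfiable set $\K$ consists of the \textit{pigeon clauses} $x_{i1}\lor\dots\lor x_{im}$ and the \textit{hole clauses} $\myneg{x_{hj}}\lor\myneg{x_{ij}}$ with $h<i$. The formulas of \cite{LR} that we need are
\[
\PHP=\{(C,\infty)\mid C\in\K\},\qquad
\SPHP=\{(C,1)\mid C\in\K\},\qquad
\SPHP^0=\SPHP\cup\{(\Box,m^2+m)\}.
\]

A \textit{placement} is an assignment that matches the $m$ holes with $m$ distinct pigeons: $x_{ij}$ is true exactly for the matched pairs $(i,j)$. The remaining pigeon is \textit{homeless}, and its pigeon clause is the only clause of $\K$ that the placement falsifies. Hence $\MaxSAT(\SPHP)=1$ and $\MaxSAT(\SPHP^0)=m^2+m+1$.

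\section{The Power of Split and Virtual}\label{sec-systems}

\subsection{Upper Bound}

Each hole will consume one empty clause and each pigeon will produce one.

\begin{lemma}\label{le-up}
There is a \ResS{} proof $\SPHP\cup\{(\Box,m)\}\vdash(\Box,m+1)$ of length $O(m^3)$.
\end{lemma}

\begin{proof}
Unmerge $(\Box,m)$ into one copy of $(\Box,1)$ per hole. All weights are now $1$.
\begin{enumerate}
\item For each hole $j$, split its copy of $\Box$ along $x_{1j}\lor\dots\lor x_{m+1,j}$. For every pigeon $i$ this gives the clause $x_{1j}\lor\dots\lor x_{i-1,j}\lor\myneg{x_{ij}}$.
\item Resolve that clause successively with the hole clauses $\myneg{x_{hj}}\lor\myneg{x_{ij}}$, $h<i$. This gives $\myneg{x_{ij}}$.
\item For each pigeon $i$, resolve its clause successively with $\myneg{x_{i1}},\dots,\myneg{x_{im}}$. This gives $\Box$.
\end{enumerate}
No copy of a clause is used twice, so each antecedent is available when needed. The other consequents are left untouched. Finally, merge the $m+1$ empty clauses.
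\end{proof}

\subsection{Lower Bound}

Weights play no role in the lower bound. A \textit{skeleton} is a sequence of resolution and split steps, with weights ignored, in which every antecedent belongs to $\K$ or is a consequent of an earlier step. We use only one feature of these steps:
\begin{quote}
$(*)$ An assignment that falsifies a consequent $C$ also falsifies an antecedent that has at most one literal outside $C$.
\end{quote}
Indeed, if $C$ is the resolvent $A\lor B$, then one of $x\lor A$ and $\myneg x\lor B$ is false. Every other consequent contains an antecedent.

\begin{lemma}\label{le-low}
A skeleton in which $\Box$ is a consequent has $2^{\Omega(m)}$ steps.
\end{lemma}

\begin{proof}
Say that a clause \textit{bans} the pair $(i,j)$ if it contains $x_{ij}$, or contains $\myneg{x_{hj}}$ for some $h\ne i$. A placement falsifies a clause exactly when it uses no banned pair. A single literal bans at most one hole for each pigeon.

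Let $r=\lceil m/3\rceil$. Draw $m-2r$ pairs in succession, each uniformly among the pairs whose pigeon and hole have not yet been drawn. The $2r$ holes and $2r+1$ pigeons left at the end are \textit{free}, and so are the pairs they form. We claim that, whatever the outcome, \textit{some antecedent bans no drawn pair and at least $r^2$ free pairs.}

Call a clause \textit{good} if it is falsified by a placement that uses all drawn pairs and whose homeless pigeon it bans from fewer than $r$ free holes. The clause $\Box$ is good. List the clauses of the skeleton by first appearance, starting with $\K$. Let $C$ be the earliest good one, with placement $\sigma$ and homeless pigeon $i$.

The only clause of $\K$ that $\sigma$ falsifies bans $i$ from every hole, so $C\notin\K$. By $(*)$, $\sigma$ falsifies an earlier antecedent $D$ that bans $i$ from at most $r$ free holes. Moving $i$ into any of the other free holes, of which there are at least $r$, evicts a free pigeon. The new placement still uses all drawn pairs and still falsifies $D$. Since $D$ is not good, it bans the evicted pigeon from at least $r$ free holes. Different holes evict different pigeons, so $D$ bans at least $r^2$ free pairs. It bans no drawn pair, because $\sigma$ falsifies it. This proves the claim.

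Now fix a clause $D$. For $D$ to be as in the claim, every draw must be made while at least $r^2$ of the at most $m^2+m$ available pairs are banned, and must miss them. A skeleton with $e$ steps has at most $2e$ antecedents, so
\[
2e\left(1-\frac{r^2}{m^2+m}\right)^{m-2r}\ \ge\ 1 .
\]
With $r=\lceil m/3\rceil$ this gives $e=2^{\Omega(m)}$.
\end{proof}

\subsection{Split}

The empty clause in $\SPHP^0$ can start the derivation of Lemma~\ref{le-up}, but only if it can be split.

\begin{theorem}\label{th-split}
\ResS{} is stronger than \Res. The formula $\SPHP^0$ has a \ResS{} refutation of length $O(m^3)$, and all its \Res{} refutations have length $2^{\Omega(m)}$.
\end{theorem}

\begin{proof}
Every \Res{} proof is a \ResS{} proof. To refute $\SPHP^0$ in \ResS, unmerge $(\Box,m)$ from $(\Box,m^2+m)$, apply Lemma~\ref{le-up}, and merge.

A \Res{} refutation must increase the total weight of $\Box$, so some resolution has $\Box$ as a consequent. No resolution has $\Box$ as an antecedent. The resolution steps therefore form a skeleton, and Lemma~\ref{le-low} applies.
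\end{proof}

On hard formulas the gap disappears, by the usual elimination of weakening.

\begin{property}\label{pr-hard}
If $\HH$ is hard, a \ResS{} proof $\HH\vdash(\Box,k)$ can be turned in polynomial time into a \Res{} proof with the same goal.
\end{property}

\begin{proof}
Follow the given proof, and use hard resolutions to keep a hard subclause of every clause met so far. Only a resolvent $A\lor B$ needs attention. Take the subclauses of $x\lor A$ and $\myneg x\lor B$. If one of them does not mention $x$, it is a subclause of $A\lor B$. Otherwise resolve them. We end with $(\Box,\infty)$, from which $(\Box,k)$ can be unmerged.
\end{proof}

\subsection{Virtual}

When the formula has no empty clause, the virtual rule lends one.

\begin{theorem}\label{th-virtual}
\ResSV{} is stronger than \ResS. Both $\SPHP\vdash(\Box,1)$ and $\PHP\vdash(\Box,1)$ have \ResSV{} proofs of length $O(m^3)$ and require length $2^{\Omega(m)}$ in \ResS. In contrast, $\PHP\vdash(\Box,\infty)$ requires length $2^{\Omega(m)}$ even in \ResSV.
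\end{theorem}

\begin{proof}
Every \ResS{} proof is a \ResSV{} proof. For $\SPHP$, introduce $(\Box,m)$ and $(\Box,-m)$, apply Lemma~\ref{le-up}, and merge $(\Box,m+1)$ with $(\Box,-m)$. For $\PHP$, first unmerge a copy of weight $1$ from every clause.

In a \ResS{} proof from either formula, the resolution and split steps form a skeleton. In a \ResSV{} proof from $\PHP$ the hard steps form a skeleton, since no other step makes a new clause hard. Lemma~\ref{le-low} gives the lower bounds.
\end{proof}

\section{ResSV and Circular Proofs}\label{sec-circ}

\subsection{Circular Proofs}

A circular proof uses unweighted splits and symmetric resolutions in no particular order. Each inference has a positive integer \textit{flow}, which it takes from each antecedent and gives to each consequent. The \textit{balance} $b(C)$ is the total given to $C$ minus the total taken from it.

From now on $\HH$ is a hard formula over $n$ variables, identified with its set of clauses, and $A$ is a clause over these variables. We assume $A\notin\HH$, since otherwise $A$ is already a hypothesis.

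\begin{definition}
A \textit{circular proof} of $A$ from $\HH$ is a finite family of splits and symmetric resolutions, with flows, such that $b(C)\ge0$ for all $C\notin\HH$ and $b(A)>0$. Its \textit{length} is the number of inferences.
\end{definition}

In \cite{AL,LR} this is presented as a graph, in which several nodes may carry the same clause. Identifying such nodes adds their balances and preserves the conditions. Conversely, any family of inferences forms such a graph once all its clauses are allowed as targets of back edges. We regard the flows as part of the proof. If they are omitted, valid integer flows can be computed in polynomial time \cite[Lemmas 1 and 2]{AL}.

\subsection{From Flows to Weights and Back}

The MaxSAT way to prove $A$ from $\HH$ is to derive $(\Box,1)$ from $\HH\cup\{(\myneg A,1)\}$. For $A=\Box$ this is just $\HH\vdash(\Box,1)$.

\begin{theorem}\label{th-c2r}
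A circular proof of $A$ from $\HH$ of length $s$ can be turned in polynomial time into a \ResSV{} proof $\HH\cup\{(\myneg A,1)\}\vdash(\Box,1)$ of length at most $6s+|A|+1$.
\end{theorem}

\begin{proof}
For each inference, of flow $f$, introduce $(C,f)$ and $(C,-f)$ for each antecedent $C$, and apply the inference to the positive copies. This takes at most three steps and leaves three new weighted clauses.

The new copies of any clause $C$ have total weight $b(C)$. Merge them with one another and, if $C\in\HH$, with $(C,\infty)$. This takes at most $3s$ steps and leaves no negative weight. As $b(A)\ge1$, at most one unmerge gives $(A,1)$. Resolving it with the clauses of $(\myneg A,1)$, longest first, gives $(\Box,1)$.
\end{proof}

For the converse, we give each hard step enough flow to pay for everything that follows it.

\begin{theorem}\label{th-r2c}
A \ResSV{} proof $\HH\cup\{(\myneg A,1)\}\vdash(\Box,1)$ of length $e$ can be turned in polynomial time into a circular proof of $A$ from $\HH$ of length at most $ne+|A|$. If all its resolutions are symmetric, the length is at most $e+|A|$.
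\end{theorem}

\begin{proof}
Extend the proof by splitting $(\Box,1)$ along $A$. The last formula now contains $(A,1)$ and $(\myneg A,1)$, and has only positive weights.

We assign flows to the resolution and split steps. A soft step gets its own weight. Let $W$ be one more than the sum of these weights. The hard steps, from last to first, get $W,2W,4W,\dots$. Thus the flow of a hard step exceeds the total flow of all later hard steps by $W$. Define balances as above, not counting retained antecedents as consequents, and let $C\notin\HH$.

\textit{Suppose $C$ is never hard.} Then no hard step involves $C$, and merge, unmerge and virtual preserve its total weight. So $b(C)$ is its final total weight minus its initial total weight. This is nonnegative, because the clauses of $(\myneg A,1)$ are present at the end. It is positive for $C=A$, which is absent at the start.

\textit{Suppose $C$ becomes hard.} Its first hard copy is a consequent of a hard step. Only later hard steps and soft steps can take flow from $C$. Hence $b(C)\ge W-(W-1)>0$.

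Finally, use Property~\ref{pr-split} to replace each non-symmetric resolution by at most $n$ splits and symmetric resolutions with the same flow. No balance changes. All flows have at most $e+|A|+\log_2W+1$ bits.
\end{proof}

Together with Theorem~\ref{th-virtual}, this also gives polynomial circular refutations of $\PHP$, so \ResS{} does not p-simulate circular proofs.

In \cite{LR} both simulations are stated with linear bounds. The constructions there also incur the terms $|A|$ and $n$, which are absorbed in the $O$-notation. The next example, which is not needed above, shows that these terms are unavoidable when length counts steps.

\begin{example}
The hypotheses $\{A\lor x,A\lor\myneg x\}$ give $A$ in one circular inference. By soundness, a \ResSV{} proof must use all $|A|$ clauses of $\myneg A$, at most two per step.

For the other direction, note that the connected component of the goal in a circular proof is itself a circular proof. By Theorem~\ref{th-c2r}, the hypotheses in that component entail the goal. Note also that two clauses of one inference differ in at most two literals. So $\{x,\myneg x\}$, which has a \ResSV{} proof with $e=2$, needs $\Omega(|A|)$ inferences to reach a clause $A$ on other variables.

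For the factor $n$, let $N$ be a power of two and $Y$ a set of $N-1$ variables. Let $A_1,\dots,A_N\subseteq Y$ be the supports of the Hadamard code, which cover $Y$ and pairwise differ in $N/2$ elements. Take the units $\myneg y$ for $y\in Y$ and the clauses $\myneg{z_{t-1}}\lor z_t\lor A_t$ for $1\le t\le N$, omitting $z_0$ and $z_N$. This formula is minimally unsatisfiable, has $n=O(N)$ variables, and has a \Res{} refutation with $e=O(N)$. In a circular refutation, the component of $\Box$ contains all $N$ clauses of the second kind. The balls of radius less than $N/4$ around them are disjoint, and by connectivity each contains $\Omega(N)$ clauses of the proof. The length is therefore $\Omega(N^2)=\Omega(ne)$.
\end{example}

\section{Related Work}\label{sec-related}

The theorems above are due to Larrosa and Rollon \cite{LR}. We go through the sources of the proofs in chronological order.

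\subsection{Pigeon Hole Lower Bounds}

Lemma~\ref{le-low} is Haken's theorem \cite{Haken}, and placements and evictions come from his proof. Banned pairs are the monotone translation of clauses used by Beame and Pitassi \cite{BP}, who also introduced the plan of finding a clause with quadratically many such pairs after a restriction. A random partial matching, and a threshold on the number of holes excluded for a pigeon, appear in Pudl\'ak's game proof \cite{Pudlak}. Our proof combines these ideas. Choosing the earliest good clause replaces both the subadditive measure of \cite{BP} and the adversary of \cite{Pudlak}.

The transfer of resolution lower bounds to MaxSAT resolution goes back to Bonet, Levy and Many\`a \cite{BLM}. In \cite{LR}, Haken's theorem is quoted and carried to each system by a transformation of proofs. Since Lemma~\ref{le-low} uses only $(*)$, no transformation is needed here.

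\subsection{Pigeon Hole Upper Bounds}

The accounting in Lemma~\ref{le-up}, with one empty clause spent per hole and one gained per pigeon, is that of the circular refutation of Atserias and Lauria \cite{AL}. Filmus, Mahajan, Sood and Vinyals \cite{FMSV} give a direct refutation in a related static system. Lemma~\ref{le-up} carries out the accounting inside \ResS, with one sequence of splits per hole and plain chains of resolutions. It replaces the route of \cite{LR}, which adds both unit clauses for every variable, refutes that auxiliary formula by nested derivations, and then recovers the units. The borrowed weight drops from $m^2+m$ to $m$.

\subsection{Weights and Flows}

Reading flows as weights is due independently to Larrosa and Rollon \cite{LR} and to Bonet and Levy \cite{BL}, and Theorem~\ref{th-c2r} follows their idea. Bonacina, Bonet and Levy \cite{BBL} develop the correspondence further and relate it to Sherali--Adams and Nullstellensatz.

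Bonet and Levy give the hypotheses large finite weights, so their theorem reaches hard clauses only through a further reduction. In \cite{LR} that reduction is a backward induction with a case for each rule. It is followed by a reordering of the virtual steps and an inductive construction of the graph. The two cases in the proof of Theorem~\ref{th-r2c} replace all three stages. Flows that grow geometrically towards the hypotheses are a familiar way to view an acyclic proof as a circular one. We apply that device to the hard steps alone, scaled so that they also pay for the soft steps.

\section{Conclusions}\label{sec-concl}

The two separations have a common cause. The pigeon hole clauses quickly yield one more empty clause if $m$ empty clauses can be used along the way, and need exponentially many steps otherwise. Split makes existing empty clauses usable, and virtual supplies them when there are none. On hard formulas with goal $(\Box,1)$, the resolution and split steps of a \ResSV{} proof already form a circular refutation, once resolutions are made symmetric and the hard steps are given enough flow.

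\end{document}
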